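# A Sharp Diagonal-Dominance Threshold for Smoothed Sparse Optimization and $\ell_2$ Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine-image SDP-CROWN makes $\ell_2$ verification scalable by replacing a semidefinite constraint with scaled diagonal dominance, but it does not guarantee tightness. We show that when the biases carry independent noise, a condition of the same kind separates tractable from intractable verification.

Our main theorem concerns any bounded-degree Boolean objective plus a random linear term. Let $R$ be the Gershgorin ratio of its interactions to the noise width, under a scaling of bounded condition number. For every $R<1$, the exact optimum can be found and certified in smoothed polynomial time. For every $R>1$, this is impossible at some constant degree unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

We deduce the same threshold for exact $\ell_2$ verification of sparse one-hidden-layer ReLU networks whose margin is concave and whose gradient is large compared with that of any single neuron. Below the threshold, the semidefinite relaxation can lose an arbitrarily large factor in certified radius. For deep networks with arbitrary signs, we give an approximate verifier that uses polylogarithmically many passes. It is nearly tight up to an analogous sharp threshold when each neuron has little influence.

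## 1 Introduction

Bound propagation has recently become competitive against $\ell_2$ adversaries. SDP-CROWN [1] carries Euclidean constraints through the backward pass, and its affine-image extension [2] also retains the correlations created by a weight matrix $W$. Doing so requires a constraint of the form
$$\sigma I\succeq W^T\operatorname{diag}(\lambda)W,\tag{1}$$
which Chiu, Li, Zhang and Zhang [2] enforce through scaled diagonal dominance. They report large gains on convolutional networks trained without Lipschitz regularization.

It is not known how much further such gains can go. Verification is NP-hard in the worst case, and it remains hard under small parameter noise [3]. On the other hand, verification is easy when the radius is so small that no neuron changes sign. The radii of interest lie between these extremes, where a constant fraction of the neurons are unstable.

This raises the following question: *up to what radius can $\ell_2$ verification be both tight and efficient?* We study it in a smoothed model, in which an adversary chooses the weights and each bias has a density bounded by $\varphi$. The answer is a Gershgorin condition like the one used for (1), with $\lambda=\varphi$ and with $\sigma$ equal to the gradient norm divided by the radius.

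The reason is that the worst perturbation is parallel to the gradient. A neuron that switches changes the gradient. This moves the perturbation, which may in turn switch other neurons. The Gershgorin ratio bounds the expected number of further switches, so the cascade dies out when the ratio is below one.

### 1.1 Contributions

We prove that bounded-degree Boolean optimization with a random linear term is exactly solvable in smoothed polynomial time whenever this ratio is below one, under a bounded scaling (Theorem 1). This gives an exact $\ell_2$ verifier for sparse concave layers with a nondegenerate gradient (Theorem 2). On that class the relaxation of [2] has no constant-factor guarantee (Proposition 1).

For general deep networks, we obtain a fast approximate verifier with an explicit error bound (Theorem 3). Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the constant one cannot be increased in any of the three theorems (Theorem 4).

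### 1.2 Related work

Known tightness guarantees for semidefinite verifiers concern special geometries [1, 4] or Lipschitz bounds for one hidden layer [5]. For smooth activations, curvature bounds give exact $\ell_2$ certificates at small radii [6, 7]. Our conditions can be read as averaged curvature bounds. A ReLU network has unbounded curvature, however, and our problems remain nonconvex below the threshold. Soltanalian [3] proves smoothed hardness over a box at a fixed small noise level.

We use smoothed analysis [8] in the form of Beier and Vöcking [9], and we borrow their isolation argument. The closest result to Theorem 1 is due to Gamarnik, Goldberg and Weber [10]. They consider pairwise objectives of degree $\Delta$, with node rewards uniform on $[-I_1,I_1]$ and edge rewards uniform on $[-I_2,I_2]$. They obtain an additive approximation scheme when $I_2/I_1<2/(5(\Delta-1)^2)$. In their model, Theorem 1 gives the exact optimum when $I_2/I_1<1/(2\Delta)$. It also allows adversarial interactions of higher order.

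Our proof adapts the cavity expansions of [10, 11] to a zero-temperature form of Dobrushin's condition [12]. It combines them with tree-graph estimates [13] and with Beck's strategy of leaving only small components unsolved [14]. Sharp computational thresholds are known for counting problems [11, 15], and our reduction follows the phase-gadget approach of that literature. The enclosure of stationary points in Theorem 3 is a classical device of interval analysis [16].

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm. Absolute values and inequalities between vectors or matrices are entrywise. A symmetric nonnegative matrix $A$ is **$(R,\kappa)$-dominant** if
$$Al\le Rl\quad\text{for some vector } l \text{ with entries in }[1,\kappa].$$
Thus $RI-A$ is scaled diagonally dominant. The graph of $A$ joins $i\ne j$ when $A_{ij}\neq0$, and the **degree** of $A$ is the maximum degree of this graph.

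Running times count arithmetic operations and evaluations of the objective. Hardness results refer to Turing machines that read the bits of the noise on demand.

## 2 Background

### 2.1 Smoothed verification

We list the neurons in topological order and write
$$z_j(x)=w_j^Tx+\sum_{k<j}V_{jk}\operatorname{ReLU}(z_k(x))+b_j,\qquad f(x)=b_0+w_0^Tx+\sum_{j=1}^m c_j\operatorname{ReLU}(z_j(x)),$$
where $x\in\mathbb R^n$. Verification asks for the worst-case margin
$$f_\star(\rho)=\min_{\|x-\hat x\|\le\rho}f(x).$$
The weights and the center $\hat x$ are arbitrary. The biases $b_1,\dots,b_m$ are independent, with densities at most $\varphi$.

The verifier sees the realized network. Its output must be sound for every realization, so probability enters only its running time or its tightness.

### 2.2 Concave layers

A **concave layer** is a network of the form
$$f(x)=b_0+w_0^Tx-\sum_{j=1}^m\operatorname{ReLU}(w_j^Tx+b_j).$$
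Negative output weights have been absorbed into $w_j$ and $b_j$. This is the nonconvex problem that remains in the layerwise bound of [2] once the convex ReLU terms are replaced by linear lower bounds.

Let $W\ne0$ have rows $w_j^T$, and put $\hat z=W\hat x+b$ and $v(s)=W^Ts-w_0$. Since $\operatorname{ReLU}(z)=\max_{s\in\{0,1\}}sz$,
$$f_\star(\rho)=b_0+w_0^T\hat x-\max_{s\in\{0,1\}^m}P(s),\qquad P(s)=\hat z^Ts+\rho\|v(s)\|.\tag{2}$$
Replacing the ball by the penalty $\|x-\hat x\|^2/(2\tau)$ gives instead the Boolean quadratic objective
$$L_\tau(s)=\hat z^Ts+\tfrac\tau2\|v(s)\|^2.\tag{3}$$

## 3 Looseness of the semidefinite relaxation

For a concave layer with $\hat x=0$, the bounds of [2, Theorem 1] follow by weak duality from the relaxation
$$\min\ b_0+w_0^Tx-\tfrac12\sum_j(z_j+r_j)\quad\text{s.t.}\quad\begin{array}{l} z=Wx+b,\quad X\succeq xx^T,\quad\operatorname{tr}X\le\rho^2,\\ |z_j|\le r_j\le \operatorname{ch}_j(z_j),\\ r_j^2\le w_j^TXw_j+2z_jb_j-b_j^2.\end{array}\tag{4}$$
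Here $\operatorname{ch}_j$ is the chord of $|\cdot|$ over the range of $z_j$. The additional constraint that [2] draws from an enclosing ellipsoid is implied by $\operatorname{tr}X\le\rho^2$.

In (4), the affine image is represented exactly and no diagonal-dominance surrogate is used. The relaxation is nevertheless loose, because every neuron may use the variance $w_j^TXw_j$ in the way most favorable to the adversary.

**Proposition 1.** *For every $D\ge1$ there is a constant $\Delta$ with the following property. There are arbitrarily large concave layers, with $|WW^T|$ of degree at most $\Delta$, for which both statements below hold with probability at least $0.8$:*

- *The hypotheses of Theorem 2 hold with $R=1/2$ and $\kappa=1$ at every radius up to the true robust radius.*
- *Relaxation (4) certifies at most a $1/D$ fraction of that radius.*

The proof is in Appendix D.

## 4 This work: exact optimization under diagonal dominance

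For $F:\{0,1\}^m\to\mathbb R$, let $\partial_iF$ be the difference between its values at $s_i=1$ and $s_i=0$. An **interaction matrix** for $F$ is a symmetric matrix $J$ with zero diagonal such that $|\partial_i\partial_jF|\le J_{ij}$ everywhere.

**Theorem 1.** *Fix $0<R<1$, $\kappa$ and $\Delta$. There are a constant $C$ and a deterministic algorithm with the following property. Let $F$ be given with an interaction matrix $J$ of degree at most $\Delta$ such that $\varphi J$ is $(R,\kappa)$-dominant. Let $h_1,\dots,h_m$ be independent with densities at most $\varphi$. The algorithm always returns a maximizer of $F(s)+h^Ts$. For every $\delta\in(0,1)$, it takes time at most $(2m/\delta)^C$ with probability at least $1-\delta$.*

The algorithm examines a ball of constant radius around each variable. It fixes the variable if one value is preferred under every assignment outside the ball. It then searches each connected component of the remaining variables exhaustively.

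The difficulty is to show that these components are small for every $R<1$. A variable survives a probe of radius $\ell$ with probability about $R^\ell$. Each probe overlaps up to $\Delta^{2\ell}$ others, so the usual argument from bounded dependence loses a power of $\Delta$. Appendix A avoids this loss with an inequality that bounds joint survival probabilities by sums over forests.

The verification objective (2) does not have bounded degree, because the norm couples all neurons. Lagrangian duality does not remove this coupling, since it can leave a gap. In Appendix B we show that, after a constant number of variables are guessed, a maximizer of (2) is nearly optimal for (3) under local changes. This is enough to recover it exactly.

**Theorem 2.** *Fix $0<R<1$, $\kappa$ and $\Delta$. There are constants $C_0,C$ and a deterministic algorithm with the following property. Consider a concave layer and a number $\bar\tau>0$ such that $\bar\tau\varphi|WW^T|$ is $(R,\kappa)$-dominant and has degree at most $\Delta$. Whenever*
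$$0<\rho\le\bar\tau\|\nabla f(\hat x)\|\qquad\text{and}\qquad\|\nabla f(\hat x)\|\ge C_0\max_{j\ge1}\|w_j\|,\tag{5}$$
*the algorithm returns $f_\star(\rho)$ and a point attaining it. Put $L=\sum_{j\ge0}\|w_j\|$ and $\Lambda=2+\varphi\bar\tau L^2$. For each $\rho$, the probability that (5) holds and the running time exceeds $(m\Lambda/\delta)^C$ is at most $\delta$.*

For example, take a convolutional layer with fixed filters and output weights $-1/\sqrt n$. Suppose that its biases have noise of width $\nu$ before the output weights are absorbed. Then we may take $\bar\tau=\Theta(\nu\sqrt n)$. If the gradient has norm of order one, verification is exact up to a radius of order $\nu\sqrt n$. For fixed $\nu$ and large $n$, every neuron with a bounded preactivation is unstable at that radius.

### 4.1 Integration with bound propagation

A related idea applies to deep networks with arbitrary signs and no sparsity. Existing verifiers enclose every reachable point. It suffices to enclose the solutions of the stationarity equation $x=\hat x-\tau\nabla f(x)$.

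Define the absolute path weights
$$N_j=|w_j|+\sum_{k<j}|V_{jk}|N_k,\qquad a_j=|c_j|+\sum_{k>j}|V_{kj}|a_k,\qquad \bar g=|w_0|+\sum_ja_j|w_j|,$$
and put $H=\varphi\sum_ja_jN_jN_j^T$. For one hidden layer, $H=|W|^T\operatorname{diag}(\varphi|c|)|W|$, which has the form in (1). The role of the gradient norm is played by
$$\beta(\rho)=\liminf_{r\downarrow\rho}\frac{f_\star(\rho)-f_\star(r)}{r-\rho}.$$

Fix an interval of values of $\tau$, called a **cell**. Start with every neuron undecided and repeat the following round.

1. **Backward pass.** Enclose the gradient in a box $\mathcal G$ by interval backpropagation. Use the slope interval $[0,1]$ for undecided neurons and the fixed slope for the others.
2. **Stationarity.** Let $\mathcal X$ be the smallest box containing $\hat x-\tau g$ for all $\tau$ in the cell and all $g\in\mathcal G$.
3. **Forward pass.** Propagate $\mathcal X$ by interval arithmetic. Fix the sign of each undecided neuron whose preactivation interval $Z_j$ excludes zero. An active neuron outputs $Z_j$, an inactive one outputs $0$, and an undecided one outputs $[0,\operatorname{width}Z_j]$.

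The final boxes give a linear bound, and bisection selects the cell. Appendix C gives the details.

**Theorem 3.** *Suppose that $\bar\tau>0$ and $l>0$ satisfy $\bar\tau Hl\le Rl$ with $0<R<1$, and that $l\ge a_jN_j$ for all $j$. Let $K\ge2$ be an integer with $\bar g\le Kl$. Using $O(\log K\log(m+1)/(1-R))$ passes, the method returns a lower bound $\underline f(\rho)\le f_\star(\rho)$. With probability at least $1-\delta$, simultaneously for all radii with $0<\rho<\bar\tau\beta(\rho)$,*
$$f_\star(\rho)-\underline f(\rho)\le\frac{23\lceil\ln(Kn/\delta)\rceil^2}{(1-R)^4}\,\bar\tau\|l\|^2.$$

The vector $l$ bounds the effect of one neuron on the gradient. When $\bar\tau$ is comparable to $\rho/\beta$ and $R$ is fixed, the error relative to $\rho\beta$ is $\|l\|^2/\beta^2$ up to logarithmic factors.

For example, take a convolutional network of fixed depth and kernel size, with $q$ channels and $w_0=0$. Let its weights be $O(1)$ in the first layer, $O(1/q)$ in later layers, and $O(1/(q\sqrt n))$ at the output. We may take $\|l\|=O(1/q)$ and $\bar\tau=\Theta(\sqrt n/\varphi)$. If $\beta=\Theta(1)$, the relative error at radii of order $\bar\tau$ is $O(\log^2(nq/\delta)/q^2)$.

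### 4.2 Sharpness of the threshold

**Theorem 4.** *For every $R>1$ there are constants $\Delta$ and $c>0$ with the following property. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm performs any of the following tasks with probability at least $3/4$ on all instances, even for uniform noise.*

1. *Maximize $F(s)+h^Ts$ when $F$ is quadratic and $\varphi J$ is $(R,2)$-dominant of degree at most $\Delta$.*
2. *Estimate $f_\star(\rho)$ within $c\rho\|\nabla f(\hat x)\|$ under the hypotheses of Theorem 2, with parameters $(R,2,\Delta)$, any fixed $C_0$, and polynomially bounded $\Lambda$.*
3. *Estimate $f_\star(\rho)$ within $c\rho\beta(\rho)$ under the hypotheses of Theorem 3, with this $R$, polynomially bounded $K$, and $\|l\|/\beta=O(1/n)$.*

The proof is in Appendix D.

## Appendix A: Proof of Theorem 1

Rescale so that $\varphi=1$, and write $F_h(s)=F(s)+h^Ts$. We identify $F_h$ with its multilinear extension to $[0,1]^m$, which obeys the same bounds on mixed differences. Distances refer to the graph of $J$. A ball of radius $r$ has at most $(\Delta+1)^r$ vertices. The constants $\ell$ and $\varepsilon$ are chosen in Lemma 2.

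### A.1 Probing with frozen variables

Let $X\subseteq\{1,\dots,m\}$ be a set of **frozen** variables, and let $i\notin X$. Let $Y$ be the ball of radius $\ell$ around $i$, with $X$ removed. For a Boolean assignment $\eta$ outside $Y$, the gain of $i$ is
$$\max\{F_h(s):s_i=1,\ s=\eta\text{ off }Y\}-\max\{F_h(s):s_i=0,\ s=\eta\text{ off }Y\}.$$
Let $I_i^X$ be the smallest interval containing these gains for all $\eta$. Define
$$U^X=X\cup\{i\notin X: I_i^X\cap[-\varepsilon,\varepsilon]\ne\emptyset\},\qquad U=U^\emptyset.$$

The set $U^X$ does not depend on $(h_j)_{j\in X}$, since those terms cancel in every gain. It is also nondecreasing in $X$, since a difference of two maxima lies between the smallest and largest termwise differences.

The algorithm computes only $U$. Variables at distance greater than $\ell+1$ from $i$ do not affect its gains, so this takes $O(m)$ evaluations.

Call $s$ **locally optimal** if no change confined to a ball of radius $\ell$ increases $F_h$ by more than $\varepsilon$. For $i\notin U$, every locally optimal $s$ has $s_i=1$ if $I_i^\emptyset$ lies above $\varepsilon$, and $s_i=0$ if it lies below $-\varepsilon$.

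### A.2 A path inequality

For a path $\gamma$, let $J(\gamma)$ be the product of $J$ over its edges.

**Lemma 1.** *Let $\Phi(X)\ge0$ be a random set function that is nondecreasing in $X$ and depends only on $(h_j)_{j\notin X}$. For $i\notin X$,*
$$\mathbb E\big[\mathbf 1\{i\in U^X\}\Phi(X)\big]\le2\varepsilon\,\mathbb E\Phi(X\cup\{i\})+\sum_\gamma J(\gamma)\,\mathbb E\Phi(X\cup\gamma).$$
*The sum is over self-avoiding paths that start at $i$ and stop at their first vertex outside $Y$.*

*Proof.* Let $\gamma=(i_0,\dots,i_r)$ be a self-avoiding path inside $Y$ with $i_0=i$, and let $t\in[0,1]^r$. Pin $i_0,\dots,i_{r-1}$ to the values $t$. Let $I(\gamma,t)$ be the smallest interval containing the gains of $i_r$ for all $\eta$, where the maxima are now taken over $Y\setminus\gamma$.

The interval $I(\gamma,t)-h_{i_r}$ does not depend on $h_{i_r}$, and neither does $\Phi(X\cup\gamma)$. Integrating over $h_{i_r}$ therefore gives
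$$\mathbb E\big[\mathbf 1\{0\in I(\gamma,t)\}\Phi(X\cup\gamma)\big]\le e(\gamma,t):=\mathbb E\big[\operatorname{width}I(\gamma,t)\cdot\Phi(X\cup\gamma)\big].\tag{6}$$

Now pin $i_r$ as well, to a value $u\in[0,1]$. For each $\eta$, the optimal value is a maximum of finitely many affine functions of $u$. For almost every $u$, its derivative is $\partial_{i_r}F_h$ evaluated at a maximizer. The gain of $i_r$ is the integral of this derivative over $[0,1]$.

Compare two assignments $\eta$ and $\eta'$ at the same $u$, and write $\gamma j$ for the path $\gamma$ extended by $j$. The two maximizers agree on the pinned variables. They also agree at every $j\in Y\setminus\gamma$ with $0\notin I(\gamma j,(t,u))$. A disagreement at $j$ changes the derivative by at most $J_{i_rj}$. Hence
$$\operatorname{width}I(\gamma,t)\le\sum_{j\notin Y}J_{i_rj}+\sum_{j\in Y\setminus\gamma}J_{i_rj}\int_0^1\mathbf 1\{0\in I(\gamma j,(t,u))\}\,du.$$
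Multiply by $\Phi(X\cup\gamma)$, use monotonicity, and apply (6) to $\gamma j$. This yields
$$e(\gamma,t)\le\sum_{j\notin Y}J_{i_rj}\,\mathbb E\Phi(X\cup\gamma j)+\sum_{j\in Y\setminus\gamma}J_{i_rj}\int_0^1e(\gamma j,(t,u))\,du.$$
The recursion ends because $Y$ is finite. It bounds the value of $e$ at the one-vertex path $(i)$ by the path sum in the lemma.

Finally, replace $\Phi(X)$ by $\Phi(X\cup\{i\})$ on the left side of the lemma and integrate over $h_i$. The event $i\in U^X$ confines $h_i$ to an interval of length $2\varepsilon+\operatorname{width}I_i^X$. This proves the claim. ∎

### A.3 The remaining components are small

**Lemma 2.** *There are constants $\ell,\varepsilon,d$, depending only on $R,\kappa,\Delta$, such that for every integer $k\ge1$,*
$$\Pr\big[U\text{ has a connected component with at least }k(\Delta+1)^{2d}\text{ vertices}\big]\le m2^{-k}.$$

*Proof.* Put $\alpha=R^{-1/2}$. The symmetric matrix $M=\sum_{t\ge1}(\alpha J)^t$ has row sums at most $\chi=\kappa/(1-\sqrt R)$. Choose $d$, and then $\ell$ and $\varepsilon$, so that
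$$\alpha^{-d/2}\big(16(\chi+1)\big)^2\le\tfrac12,\qquad\theta:=\max\{2\varepsilon,\alpha^{-\ell/2}\}\le\alpha^{-d/2}(\Delta+1)^{-(2d+1)}.$$

*Marks.* A component of the stated size contains a set $S$ of $k$ vertices, called marks, with two properties. Their pairwise distances exceed $2d$, and they form a connected graph when pairs at distance $2d+1$ are linked. To find them, choose marks greedily. As long as the balls of radius $2d$ around the chosen marks fail to cover the component, it contains a vertex at distance exactly $2d+1$ from them.

It therefore suffices to bound $\sum_S\Pr[S\subseteq U]$ over all sets $S$ with these two properties.

*Forests.* Process the marks in increasing order, starting from $X=\emptyset$. Skip a mark that already lies in $X$. Otherwise apply Lemma 1, with $\Phi(X)$ the indicator that all later marks lie in $U^X$. Each term adds one of the following to $X$:

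- a path that ends at its first vertex in the current $X$;
- a single vertex, with weight $2\varepsilon$;
- a path of length greater than $\ell$ that is disjoint from $X$.

The last two cases start a new tree, and we call their final vertex its terminal. Thus $\Pr[S\subseteq U]$ is at most a sum of weights of forests. A forest and its terminals determine the sequence of paths, because each path runs from its mark toward the terminal until it meets an earlier path.

A tree containing $q$ marks has at least $(q-1)d$ edges, since the balls of radius $d$ around the marks are disjoint. It also has either a factor $2\varepsilon$ or more than $\ell$ edges. Write $J_e=\alpha^{-1/2}\cdot\alpha^{-1/2}\cdot\alpha J_e$ on each edge, and use one factor $\alpha^{-1/2}$ for each of these two facts. The weight of the tree is then at most
$$\theta\,\alpha^{-(q-1)d/2}\prod_e\alpha J_e\ \le\ (\Delta+1)^{-(2d+1)}\,\alpha^{-qd/2}\prod_e\alpha J_e.\tag{7}$$

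*Summation.* Join the trees into a single tree by links between marks at distance $2d+1$. There are fewer links than trees, so by (7) we may give each link the weight $(\Delta+1)^{-(2d+1)}$. The matrix of link weights has row sums at most one. The factors $\alpha^{-qd/2}$ multiply to $\alpha^{-kd/2}$.

Keep only the marks and the final vertices of the paths. There are at most $2k$ such nodes, and every other vertex has degree two. Summing over the possible paths between adjacent nodes gives at most the corresponding entry of $M$.

On $r$ nodes there are at most $4^{r-1}$ rooted plane trees. There are at most $4^r$ ways to record which nodes are marks and which are terminals. The root has $m$ possible positions. Summing over the position of each other node, and over the type of edge to its parent, costs a factor of at most $\chi+1$. Therefore
$$\sum_S\Pr[S\subseteq U]\le m\,\alpha^{-kd/2}\sum_{r\le2k}\tfrac14\big(16(\chi+1)\big)^r\le m2^{-k}.\qquad∎$$

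### A.4 Proof of Theorem 1

Every maximizer is locally optimal, so we may fix all variables outside $U$. Mixed differences between distinct components of $U$ vanish. The remaining objective is therefore a sum of functions of the individual components, and we maximize each by enumeration.

By Lemma 2 with $k=\lceil\log_2(m/\delta)\rceil$, all components have size $O(\log(2m/\delta))$ with probability at least $1-\delta$. This gives the stated running time. ∎

## Appendix B: Proof of Theorem 2

Take $\ell$ and $\varepsilon$ from Lemma 2. Put $k=(\Delta+1)^\ell$ and $C_0=k^2/\sqrt\varepsilon$. In the original units, local optimality permits an improvement of $\varepsilon/\varphi$. Dominance implies $\varphi\bar\tau\|W\|_{\rm op}^2\le R<1$.

**Reduction to local optimality.** Let $s^*$ maximize $P$, and put $v^*=v(s^*)$. The activation pattern at $\hat x$ maximizes $\hat z^Ts$. Comparing it with $s^*$ gives $\|v^*\|\ge\|\nabla f(\hat x)\|$, so $\tau^*:=\rho/\|v^*\|\le\bar\tau$. Direct expansion gives
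$$L_{\tau^*}(s)-L_{\tau^*}(s^*)=P(s)-P(s^*)+\tfrac{\tau^*}2\big(\|v(s)\|-\|v^*\|\big)^2.\tag{8}$$

Let $\hat v=v^*/\|v^*\|$ and define
$$S_0=\{j:\varphi\bar\tau(\hat v^Tw_j)^2>\varepsilon/(4k^2)\}.$$
The operator norm bound gives $|S_0|\le4k^2/\varepsilon$.

Suppose that $s$ differs from $s^*$ in at most $k$ places, none of them in $S_0$. Put $u=v(s)-v^*$. Then
$$\hat v^Tu\le\|v(s)\|-\|v^*\|\le\hat v^Tu+\frac{\|u\|^2}{2\|v^*\|}.$$
The definition of $S_0$ gives $\sqrt{\varphi\bar\tau}\,|\hat v^Tu|\le\sqrt\varepsilon/2$. Since $\sqrt{\varphi\bar\tau}\,\|w_j\|\le1$ for every $j\geq 1$, condition (5) gives
$$\sqrt{\varphi\bar\tau}\,\frac{\|u\|^2}{2\|v^*\|}\le\frac{k^2}{2C_0}=\frac{\sqrt\varepsilon}2.$$
The right side of (8) is therefore at most $\varepsilon/(2\varphi)$.

Replace $\tau^*$ by the nearest point $\tau$ of a fixed grid on $[0,\bar\tau]$ with spacing at most $\varepsilon/(\varphi L^2)$. Since $\|v(s)\|\le L$, this adds at most $\varepsilon/(2\varphi)$. Hence $s^*$ is locally optimal for $L_\tau$ once the variables in $S_0$ are fixed.

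**Decomposition.** Enumerate all grid points, all sets of size at most $4k^2/\varepsilon$, and all assignments to those sets. This list has size polynomial in $m\Lambda$ and does not depend on the biases.

Each resulting objective satisfies the hypotheses of Lemma 2, with interactions $\bar\tau|w_i^Tw_j|$. By a union bound, with probability at least $1-\delta/2$, probing leaves components of size $O(\log(m\Lambda/\delta))$ in all of them.

Each guess thus gives a family of patterns that is a product over small components. Both $\hat z^Ts$ and $\|v(s)\|^2$ are additive over these components. By the previous step, the union of the families contains every maximizer of $P$.

**Recovering the maximizer.** If $|\hat z_j|>\rho\|w_j\|$, then every maximizer has $s_j=\mathbf 1\{\hat z_j>0\}$, and we impose this. Given $\zeta>0$, round the remaining $\hat z_j$ to multiples of $\zeta/(2m)$. This changes $P$ by at most $\zeta/4$, and the rounded sum takes $O(m+m\rho L/\zeta)$ values.

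Run dynamic programming over the components. For each value of the rounded sum, retain the two patterns with the largest $\|v(s)\|^2$. Taken over all guesses, this finds the two best distinct candidates for the rounded objective.

If there is only one candidate, or if the best two differ by more than $\zeta/2$, the best candidate maximizes $P$. We start from $\zeta=1/\varphi$ and halve it until this test succeeds. Exhaustive search runs in parallel to ensure termination.

For each $j$, the difference between the best values of $P$ with $s_j=1$ and with $s_j=0$ equals $b_j$ plus a quantity independent of $b_j$. Hence
$$\Pr[\text{the two best patterns are within }\zeta]\le2m\varphi\zeta.\tag{9}$$
With probability at least $1-\delta/2$, the test therefore succeeds once $\zeta\le\delta/(4m\varphi)$. Finally, $\varphi\rho L\le\varphi\bar\tau L^2\le\Lambda$, which gives the running time. The point attaining $f_\star(\rho)$ is $\hat x+\rho\hat v$. ∎

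Theorems 1 and 2 also hold in the bit model for rational data, with a maximizing pattern as the output. If the slack in the definition of local optimality is halved, probing tolerates an error of $\varepsilon/(4\varphi)$. By (9), which applies equally to $F_h$, the final comparisons need only polynomially many bits.

## Appendix C: Proof of Theorem 3

Divide $[0,\bar\tau]$ into $K$ equal cells. To process a cell, run $T=\lceil\ln(m+1)/(1-R)\rceil$ rounds and then repeat steps 1 and 2 once more.

### C.1 The certificate

A Boolean activation pattern is **consistent** with $x$ if it has the correct value at every neuron with $z_j(x)\ne0$. Call $x$ **$\tau$-stationary** if $x=\hat x-\tau g$ for some $g$ in the convex hull of the gradients of its consistent patterns.

Every local minimizer of $f_\tau(x)=f(x)+\|x-\hat x\|^2/(2\tau)$ is $\tau$-stationary. Otherwise a separating hyperplane would give a descent direction, because every directional derivative of $f$ is attained by a consistent pattern.

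The boxes $\mathcal G$ and $\mathcal X$ are nested from round to round, so a fixed sign remains valid on all later boxes. By induction, every $\tau$-stationary point with $\tau$ in the cell has $g\in\mathcal G$ and $x\in\mathcal X$. Also, the gradients of all patterns consistent with points of the final $\mathcal X$ lie in the final $\mathcal G$.

Let the final boxes have centers $g_c,x_c$ and width vectors $y,d$. Put $h_0=f(x_c)+g_c^T(\hat x-x_c)-y^Td/4$. Integrating the gradient along a segment from $x_c$ gives
$$0\le f(x)-h_0-g_c^T(x-\hat x)\le\tfrac12y^Td\qquad\text{for }x\in\mathcal X.\tag{10}$$
For every $\tau>0$ in the cell, a global minimizer of $f_\tau$ lies in $\mathcal X$. Consequently
$$f_\star(\rho)\ge\min f_\tau-\frac{\rho^2}{2\tau}\ge h_0-\frac\tau2\|g_c\|^2-\frac{\rho^2}{2\tau}.\tag{11}$$
The certificate of the cell is the maximum of the right side over the cell, which has a closed form.

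Suppose that the set $\mathcal D=\{\tau g:\tau\text{ in the cell},\ g\in\mathcal G\}$ contains a vector $\tau g$ of norm $\rho$. By (10), $f(\hat x-\tau g)$ exceeds the right side of (11) by at most
$$\tfrac12y^Td+\tfrac\tau2\|g-g_c\|^2\le\tfrac34y^Td.\tag{12}$$
Here we used $|g-g_c|\le y/2$ and $\tau|g-g_c|\le d$. Thus (12) bounds the error of this cell's certificate.

### C.2 Selecting the cell

The set $\mathcal D$ of the first cell contains zero. We claim that the set $\mathcal D$ of the last cell contains a vector of norm greater than $\rho$.

Since $\beta(\rho)>\rho/\bar\tau$, some $r>\rho$ satisfies $f_\star(r)+r^2/(2\bar\tau)<f_\star(\rho)+\rho^2/(2\bar\tau)$. The minimum of $f_{\bar\tau}$ over $\{\|x-\hat x\|\ge\rho\}$ is therefore attained off the boundary sphere. The minimizer is $\bar\tau$-stationary, which proves the claim.

Bisect by testing the norm of any one element of $\mathcal D$. This ends with two adjacent cells, one containing a vector of norm at most $\rho$ and the other a vector of norm at least $\rho$. Their sets $\mathcal D$ are connected. They also intersect, because both contain $\hat x-x$ for a global minimizer $x$ of $f_\tau$ at the common endpoint.

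One of the two sets therefore contains a vector of norm exactly $\rho$. We return the better of their certificates. Only $O(\log K)$ cells are processed.

### C.3 Contraction of the boxes

Fix a cell. Let $U_t$ be the undecided set after $t$ rounds, and put
$$\omega_t=l+\sum_{j\in U_t}a_jN_j.$$
In the backward pass, an undecided neuron $j$ adds at most $a_j$ to the width of its interval. Propagating these additions gives $\operatorname{width}\mathcal G\le\omega_t-l$. Since the cell has length $\bar\tau/K$, we get $\operatorname{width}\mathcal X\le\bar\tau\omega_t$. The forward pass then gives $\operatorname{width}Z_j\le\bar\tau N_j^T\omega_t$.

For the analysis, freeze a set $X$ of neurons by keeping them undecided in every round, and mark this run with a superscript $X$. The width bounds still hold. A frozen neuron outputs $[0,\operatorname{width}Z_j]$, so its bias affects only the location of its own interval.

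Let $S$ be disjoint from $X$. On the event $S\subseteq U^X_{t+1}$, the runs for $X$ and $X\cup S$ coincide through round $t+1$. Each $b_j$ with $j\in S$ then lies in an interval determined by the biases outside $X\cup S$. Conditioning on those biases gives
$$\Pr[S\subseteq U_{t+1}^X]\le\mathbb E\prod_{j\in S}\varphi\bar\tau N_j^T\omega_t^{X\cup S}.$$

Put $p=\lceil\ln(Kn/\delta)\rceil$ and
$$\mu_t(k)=\max_{|X|\le k}\max_i\|\omega^X_{t,i}\|_{L^p}/l_i.$$
For $|X|\le k$ and $|S|\le p$, the Hölder and Minkowski inequalities bound the probability above by $\prod_{j\in S}q_j$, where $q_j=\varphi\bar\tau N_j^Tl\,\mu_t(k+p)$.

Expand the $p$-th power of $\sum_{j\in U_{t+1}^X\setminus X}a_jN_{ji}$ and sum over one index at a time. An index that repeats an earlier one contributes at most $(p-1)l_i$. A new index contributes at most
$$\sum_ja_jN_{ji}q_j=\bar\tau(Hl)_i\,\mu_t(k+p)\le Rl_i\,\mu_t(k+p).$$
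Adding $l_i$ and the frozen neurons gives
$$\mu_{t+1}(k)\le k+p+R\,\mu_t(k+p),\qquad\mu_0(k)\le m+1.$$
Hence $\mu_T(0)\le p/(1-R)^2+R^T(m+1)\le2p/(1-R)^2$.

By Markov's inequality and a union bound, $\omega_T\le2ep\,l/(1-R)^2$ in all $K$ cells with probability at least $1-\delta$. The error (12) is at most $\frac34\bar\tau\|\omega_T\|^2$, and $3e^2<23$. ∎

## Appendix D: Proofs of Theorem 4 and Proposition 1

### D.1 A common gadget

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$. For integers $q'\le q$, define
$$G_{q'}(t)=\sum_{k=1}^{q'}\operatorname{ReLU}\Big(\frac2q(t+\xi_k)\Big)-\frac{q'}q\Big(t+\frac12\Big).$$
Its biases have density $\varphi=q/4$, and it is $(q'/q)$-Lipschitz. Its mean is $(q'/q)\psi(t)$, where
$$\psi(t)=\begin{cases}t^2/2,&|t|\le1,\\|t|-1/2,&|t|>1.\end{cases}$$

Use the identity $\operatorname{ReLU}(t+\xi)=\operatorname{ReLU}(t-1)+\int_{-1}^1\mathbf 1\{\xi>u>-t\}\,du$. It bounds the deviation of $G_{q'}$ from its mean, for every $t$, by $2/q$ times the integral over $u$ of the deviation of $\#\{k:\xi_k>u\}$. Each such count has variance at most $q/4$, so
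$$\mathbb E\sup_t|G_{q'}(t)-\mathbb EG_{q'}(t)|\le2/\sqrt q.\tag{13}$$

Below, $\hat x=0$, the input is $x=(x_0,x')$ with $x'\in\mathbb R^n$, and different gadgets are independent. On the ball of radius $\rho$ we have
$$x_0\le\rho-\|x'\|^2/(2\rho).\tag{14}$$

### D.2 Proof of Theorem 4

There are constants $\gamma_1,\gamma_0>0$ such that it is NP-hard to distinguish cubic graphs on $n$ vertices with maximum cut at least $\gamma_1n$ from those with maximum cut at most $(\gamma_1-\gamma_0)n$ [17].

Fix a rational $\sigma\in(1/2,1)$ with $R\sigma>1$. Choose a small rational $\eta>0$ with $1+6\eta<R\sigma$, and then a large constant $M\geq 4$. Let $\rho$ be an integer with $Mn\le\rho^2\le4Mn$, and let $\eta q$ be an integer. For a cubic graph with edge set $E$, define
$$f(x)=-\sigma\rho\,x_0-\sum_{i=1}^nG_q(x_i)-\sum_{ij\in E}G_{\eta q}(x_i-x_j).$$

**The hypotheses.** Put $\bar\tau=R/(1+6\eta)>1/\sigma$. Take the scaling vector equal to $1$ on vertex neurons and $2$ on edge neurons. This shows that $\varphi|WW^T|$ is $(1+6\eta,2)$-dominant. Its degree is at most $8q$.

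The matrix $H$ has row sums at most $1+6\eta$, and we may take $l=(2/q)\mathbf 1$ in Theorem 3.

The coordinate $x_0$ gives the lower bounds $\|\nabla f(0)\|,\beta(\rho)\ge\sigma\rho$. The Lipschitz constant gives the upper bounds $\|\nabla f(0)\|,\beta(\rho)\le5\rho$. Thus both radius conditions hold, and so does the second part of (5) for large $n$. The objective $L_{1/\sigma}$ satisfies the hypotheses of task 1.

**The mean network.** Define
$$\Psi(x')=\sum_i\Big(\frac\sigma2x_i^2-\psi(x_i)\Big)-\eta\sum_{ij\in E}\psi(x_i-x_j).$$
Put $e_0=(1-\sigma)/(2\sigma)$ and $e_1=\sigma(1-\sigma)/2$. Checking $|t|\le1$ and $|t|>1$ separately gives
$$\frac\sigma2t^2-\psi(t)\ge-e_0+e_1(|t|-1/\sigma)^2,$$
with equality at $t=\pm1/\sigma$.

Round each $x_i$ to the nearer of $\pm1/\sigma$. If $x_i$ moves by $u_i$, the edge terms change by at most $3\eta\sum_i|u_i|$. Since $e_1u^2-3\eta|u|\ge-9\eta^2/(4e_1)$, we obtain
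$$\Psi_0-\frac{9\eta^2n}{4e_1}\le\min\Psi\le\Psi_0,\qquad\Psi_0=-ne_0-\eta\,\psi(2/\sigma)\operatorname{MaxCut}.$$

By (14), the minimum of $\mathbb Ef$ over the ball is at least $-\sigma\rho^2+\min\Psi$. For the reverse bound, let $x'\in\{\pm1/\sigma\}^n$ encode a maximum cut, and put $x_0=\sqrt{\rho^2-\|x'\|^2}$. The inequality $\sqrt{1-u}\ge1-u/2-u^2/2$ on $[0,1]$ shows that this point has value at most $-\sigma\rho^2+\Psi_0+8n/M$.

**The reduction.** By (13) and Markov's inequality, $\sup|f-\mathbb Ef|\le50n/\sqrt q$ with probability at least $0.9$. Choose $\eta$ small, then $M$ large, and then $q$ large, so that each of
$$\frac{9\eta^2}{4e_1},\qquad\frac8M,\qquad\frac{50}{\sqrt q}$$
is at most $\eta\gamma_0/10$. Then $f_\star(\rho)$ is within $0.3\eta\gamma_0n$ of $-\sigma\rho^2+\Psi_0$. Since $\psi(2/\sigma)\ge3/2$, the two cases of the cut problem have values of $\Psi_0$ at least $1.5\eta\gamma_0n$ apart.

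Put $c=\eta\gamma_0/(200M)$. The error allowed in tasks 2 and 3 is at most $5c\rho^2\le0.1\eta\gamma_0n$. A successful estimate therefore distinguishes the two cases with probability at least $3/4-0.1>1/2$.

For task 2, take $q$ constant and $\Delta=8q$. For task 3, take $q=\Theta(n)$, so that $\|l\|/\beta=O(1/n)$.

For task 1, take $q$ constant again. The maximum of $L_{1/\sigma}$ equals $b_0-\min_x(f(x)+\sigma\|x\|^2/2)$. On the same event, it determines $\min\Psi$ within $50n/\sqrt q$, which also distinguishes the two cases. ∎

### D.3 Proof of Proposition 1

Choose a small constant $t>0$ and an integer $q\ge400/t^4$. Put $\rho_0=t\sqrt n$ and
$$f(x)=4\rho_0^2-4\rho_0x_0-\sum_{i=1}^nG_q(x_i).$$
By (14) and $\psi(u)\le u^2/2$, the mean network has margin $4\rho_0(\rho_0-\rho)$ for $\rho\le4\rho_0$. By (13), $\sup|f-\mathbb Ef|\le\rho_0^2$ with probability at least $0.9$. On this event, $f(0)\le5\rho_0^2$ and the true robust radius lies in $[3\rho_0/4,5\rho_0/4]$.

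The matrix $\varphi|WW^T|$ has row sums one and degree $q-1$. For large $n$, Theorem 2 therefore applies with $\bar\tau=R=1/2$ to every $\rho\le2\rho_0$.

Now consider (4) at radius $\rho=\rho_0/(2D)$, which exceeds $2$ for large $n$. Put $\nu=\rho/\sqrt n=t/(2D)$. The following point is feasible:
$$x=0,\qquad X=\operatorname{diag}(0,\nu^2,\dots,\nu^2),\qquad r_j=\frac2q\sqrt{\xi_j^2+\nu^2}.$$
In particular, the chord constraint holds because $\operatorname{ch}_j(b_j)=2\rho/q$.

The objective at this point is $f(0)-\frac1q\sum_j\big(\sqrt{\xi_j^2+\nu^2}-|\xi_j|\big)$. The subtracted term has mean
$$n\int_0^1\big(\sqrt{u^2+\nu^2}-u\big)\,du\ \ge\ n\int_0^1\frac{\nu^2\,du}{2u+\nu}\ =\ \frac{\rho_0^2}{8D^2}\ln\Big(1+\frac{4D}t\Big).$$
This exceeds $6\rho_0^2$ when $t$ is small. By the law of large numbers, (4) then has a negative value with probability at least $0.8$ for large $n$. Its value is nonincreasing in $\rho$, so it certifies a radius of at most $\rho_0/(2D)$. ∎

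## Appendix E: Limitations

The guarantees require bias noise, and the admissible radius is proportional to the width of that noise. Sharpness holds over the class of instances with a given ratio. An individual network above the threshold may still be easy.

We prove exact verification only for sparse concave layers, and the exponents in Theorems 1 and 2 are large. For mixed signs or greater depth we obtain only the approximation of Theorem 3, whose absolute path weights can be conservative. We report no experiments.

Two questions remain open: whether exact verification reaches the same threshold for general networks, and whether Theorem 1 extends to unbounded degree.
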